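# REFINING A TWO-SIDED KRYLOV MODEL CAN COLLAPSE ITS TRUST REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error-based trust region method of Yue and Meerbergen projects a parametric system onto Krylov spaces generated at a single design. This paper asks what happens at the other designs when the order of the reduced model grows. We answer the question for an elastic rod with hysteretic damping that is loaded at one end, observed at the other, and fitted with grounded dampers. Let the two-sided model be generated at the rod without dampers. There, the objective and its gradient converge superexponentially, and the surrogate also converges to the true objective at every design that uses one damper. For almost all damper positions, however, it converges to *zero* at every design that uses two or more dampers. We determine the exact exponential rate in terms of elliptic integrals. For two dampers in almost all positions, the trust region of any valid error bound therefore shrinks exponentially. For a set of orders of density one, the method then needs exponentially many reduced models to move a fixed distance in a one-parameter stiffness problem. A Galerkin projection onto both Krylov spaces is free of this defect.

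**Key words.** design optimization, model order reduction, Krylov methods, trust region methods, Padé approximation, Riemann–Hilbert problems

**AMS subject classifications.** 41A21, 65F10, 65K10, 93B11

## 1. Introduction

In the design of a vibrating structure, one often minimizes the energy $g(\gamma)$ of a frequency response over a band, where $\gamma$ collects parameters such as the constants of a few dampers. Every evaluation of $g$ takes many large linear solves, so $g$ is replaced by the objective $\widehat g_k$ of a reduced model of order $k$.

Yue and Meerbergen [15] proposed an economical way of doing this. They generate right and left Krylov spaces at one design, by moment matching in the frequency only, and project the whole parametric system onto these spaces. Their error-based trust region method (ETR) uses the resulting surrogate wherever a bound on its relative error is small. They recommend a fairly large $k$ in the expectation of longer steps. In their floor example, the orders 7, 10, and 12 indeed require 20, 3, and 2 reduced models. But does a higher order enlarge the trust region, and what does $\widehat g_k$ converge to away from the interpolation point? Three lines of earlier work bear on this question.

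1. Two-sided projection matches the output and its parameter gradient at the interpolation point [4, 14]. The convergence theory of ETR and of its reduced basis descendants [15, 13, 11] relies on refinement at that point. It does not describe the effect of refinement elsewhere.

2. For low-rank parameters such as dampers, the Sherman–Morrison–Woodbury formula splits the transfer function into four parameter-free subsystems, and the parametric error is bounded in terms of their errors [5]. The Krylov spaces of [15] match moments of three of them. In general they match none of the fourth, which maps the dampers to the dampers.

3. Oblique projection can produce badly behaved reduced models; see Embree [8] and the construction of Greenbaum discussed there. That construction designs the output vector for the purpose and does not involve parameters.

The objectives of this paper are (1) to find the limit of $\widehat g_k$ for an ordinary structure with an ordinary load and sensor, (2) to find the rate at which the limit is reached, and (3) to derive the consequences for ETR. We study a rod, not necessarily uniform, with the load and the sensor at opposite ends. For the model generated at the rod without dampers, with any positive frequency shift, and for almost all damper positions, Theorem 5.1 gives

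$$
\lim_{k\to\infty}\widehat g_k(\gamma)=\begin{cases} g(\gamma)&\text{if $\gamma$ uses at most one damper,}\\ 0&\text{if $\gamma$ uses at least two dampers.}\end{cases}
$$

Thus the refined surrogate predicts that two dampers, however weak, isolate the sensor perfectly. The exponential rate depends only on the positions of the outermost dampers in use. Theorem 5.2 and Corollary 5.3 turn this into an exponentially small trust region and an exponentially large number of reduced models. To our knowledge, neither the limit nor these consequences have been observed before.

Section 2 describes the problem. Section 3 expresses the reduced output through one kernel, in the spirit of [5]. Section 4 finds the asymptotics of this kernel by the Riemann–Hilbert method for orthogonal polynomials [9, 7, 6], which was applied to complex varying weights in [2]. The elliptic modulus that appears is the one known from the "1/9" problem of rational approximation [10, 12]. Section 5 contains the main results, and section 6 gives a remedy.

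Finally, we fix notation. Forms are bilinear, and a bar denotes complex conjugation. The space $\mathcal H=H^1(0,1)$ is complex, with norm $\|\cdot\|$. A hat marks a quantity of the reduced model. The letter $C$ denotes positive constants that are independent of the order and may change between occurrences. We write $a^{\sigma_3}=\operatorname{diag}(a,a^{-1})$.

## 2. Description of the design optimization problem

**2.1. The rod.** Let $q_0$ be a finite real measure on $[0,1]$ for which

$$
a^{\rm el}(u,v)=\int_0^1u'v'\,dt+\int_{[0,1]}uv\,dq_0
$$

satisfies $a^{\rm el}(u,\bar u)\ge C^{-1}\|u\|^2$. An example is a uniform rod held by a spring at one end. By the Liouville transformation, this form also covers elastically supported rods with positive $C^2$ stiffness and density, with $t$ the normalized travel time.

We attach $l$ grounded dampers at $0<t_1<\dots<t_l<1$. The $j$th has parameters $\gamma_j=(k_j,c_j)$, and it is *in use* if $\gamma_j\ne0$. The feasible set is $\Gamma=[0,\gamma_{\max}]^{2l}$. As in the floor model of [15], the structure has a loss factor $c_p>0$, so that

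$$
\mathcal L(\omega,\gamma)[u,v]=(1+ic_p)\,a^{\rm el}(u,v)-\omega^2\int_0^1uv\,dt+\sum_{j=1}^l(k_j+i\omega c_j)u(t_j)v(t_j).
$$

For a band $0<\omega_L<\omega_H$, the state $x\in\mathcal H$, the output, and the objective are defined by

$$
\mathcal L(\omega,\gamma)[x,v]=(1+ic_p)\,v(0)\quad(v\in\mathcal H),\qquad y=x(1),\qquad g(\gamma)=\int_{\omega_L}^{\omega_H}|y|^2\,d\omega. \tag{2.1}
$$

The factor in the load is only a normalization. The problem is well posed because

$$
\Im\,\mathcal L(\omega,\gamma)[u,\bar u]\ge C^{-1}\|u\|^2\qquad(\omega>0,\ \gamma\in\Gamma). \tag{2.2}
$$

If $y$ vanished, $x$ would have zero Cauchy data at $t=1$ and would vanish identically. Hence $g$ is continuous and positive on $\Gamma$.

**2.2. The surrogate model and its trust region.** Fix a shift $\omega_0>0$, for instance the midpoint of the band. Throughout, the interpolation point $\gamma^{(0)}\in\Gamma$ is *dashpot-free*, that is, $c_j^{(0)}=0$ for all $j$.

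Let $V_k$ be spanned by the first $k$ Taylor coefficients of $x(\omega,\gamma^{(0)})$ at $\omega_0$. Define $W_k$ in the same way with the load placed at $t=1$. Up to the conjugation of the left space, these are the spaces generated by the two-sided second-order Arnoldi method [3, 15]. The reduced model is (2.1) with $\widehat x\in V_k$ and $v\in W_k$. We denote its output by $\widehat y_k$ and its objective by $\widehat g_k$.

Given a tolerance $\epsilon_L>0$ and any valid error bound $e_k\ge|g-\widehat g_k|$, the trust region is

$$
\mathcal T_k=\{\gamma\in\Gamma:\ e_k(\gamma)\le\epsilon_L\,\widehat g_k(\gamma)<\infty\}.
$$

ETR takes its next interpolation point from this set.

## 3. A formula for the reduced output

**3.1. Fundamental solutions.** Put

$$
z=\frac{\omega_0^2-\omega^2}{1+ic_p},\qquad d_j=\frac{k_j-k_j^{(0)}+i\omega c_j}{1+ic_p}.
$$

Then $(1+ic_p)^{-1}\mathcal L(\omega,\gamma)[u,v]=a_z(u,v)+\sum_jd_ju(t_j)v(t_j)$, where

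$$
a_z(u,v)=\int_0^1(u'v'+zuv)\,dt+\int_{[0,1]}uv\,dq .
$$

The complex measure $q$ collects $q_0$, the springs $k^{(0)}_j$, and the shift. Its total variation is at most a constant $Q$ independent of $\gamma^{(0)}$. If $\gamma^{(0)}=0$, then $q$ does not depend on the damper positions.

For $\lambda=\kappa^2$ with $\Re\kappa\ge0$, let $\phi(\lambda;t)$ and $\psi(\lambda;t)$ solve

$$
\phi(t)=\cosh\kappa(1-t)+\int_{[t,1]}\frac{\sinh\kappa(s-t)}{\kappa}\phi(s)\,dq(s),\qquad
\psi(t)=\cosh\kappa t+\int_{[0,t]}\frac{\sinh\kappa(t-s)}{\kappa}\psi(s)\,dq(s).
$$

These functions are entire in $\lambda$ and Lipschitz in $t$, and $\phi(\lambda;1)=\psi(\lambda;0)=1$. Integration by parts gives

$$
a_\lambda(\phi(\lambda),v)=D(\lambda)v(0),\qquad a_\lambda(u,\psi(\lambda))=D(\lambda)u(1), \tag{3.1}
$$

with $D(\lambda)=\kappa\sinh\kappa+\int\cosh\kappa(1-s)\,\psi(\lambda;s)\,dq(s)$. Since $|\sinh\kappa r|,|\cosh\kappa r|\le e^{r\Re\kappa}$ for $r\ge0$, the integral equations yield, for $|\kappa|\ge2Q+1$,

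$$
\begin{aligned}
\phi&=\cosh\kappa(1-t)+O\big(|\kappa|^{-1}e^{(1-t)\Re\kappa}\big),\\
\partial_t\phi&=-\kappa\sinh\kappa(1-t)+O\big(e^{(1-t)\Re\kappa}\big),\qquad D=\kappa\sinh\kappa+O\big(e^{\Re\kappa}\big).
\end{aligned}\tag{3.2}
$$

Reflecting the rod by $t\mapsto1-t$ interchanges $\phi$ and $\psi$ and preserves $D$.

For $\omega>0$ and $0<t<1$ we have

$$
D(z)\neq0,\qquad\phi(z;t)\ne0,\qquad\psi(z;t)\ne0. \tag{3.3}
$$

The first claim follows from (3.1) and (2.2). If $\psi(z;t)=0$, then $u=\psi(z)\mathbf 1_{[0,t]}$ is a nonzero element of $\mathcal H$ with $a_z(\bar u,u)=a_z(\bar u,\psi(z))=0$, contrary to (2.2). The argument for $\phi$ is the same.

**3.2. The kernel.** From now on, $k=n+1$. Let $\phi_j,\psi_j,D_j$ be the Taylor coefficients of $\phi,\psi,D$ at $\lambda=0$. The state at $\gamma^{(0)}$ is $\phi(z)/D(z)$, and $dz/d\omega\ne0$ at $\omega_0$. Therefore

$$
V_k=\operatorname{span}\{\phi_0,\dots,\phi_n\},\qquad W_k=\operatorname{span}\{\psi_0,\dots,\psi_n\}.
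$$

Let $V^\circ$ and $W^\circ$ be the spans with the index 0 omitted. Their elements vanish at $t=1$ and at $t=0$, respectively.

By (3.1), $\int\phi(\lambda)\psi(\mu)\,dt=(D(\lambda)-D(\mu))/(\lambda-\mu)$, so $\int\phi_i\psi_j\,dt=D_{i+j+1}$. Also by (3.1), $a_0(\phi_i,v)=-\int\phi_{i-1}v\,dt$ when $v(0)=0$. Hence

$$
H_n:=\big[a_z(\phi_i,\psi_j)\big]_{i,j=1}^n=\big[zD_{i+j+1}-D_{i+j}\big]_{i,j=1}^n. \tag{3.4}
$$

When this Hankel matrix is nonsingular, we define

$$
N_n(t,s)=\sum_{i,j=1}^n\phi_i(t)\,(H_n^{-1})_{ij}\,\psi_j(s).
$$

This is the kernel of the operator $N_n:\mathcal H'\to\mathcal H$ that solves the Petrov–Galerkin equations for $a_z$ on $V^\circ\times W^\circ$. Write $\mathsf N=[N_n(t_i,t_j)]$ and $\mathsf d=\operatorname{diag}(d_j)$.

LEMMA 3.1. *Let $z$ be bounded. Assume that $H_n$ is nonsingular and $\|N_n\|\le C^n$. Then there are $\widehat D\in\mathbb C$ and $\widehat\phi,\widehat\psi\in\mathcal H$, independent of $\gamma$ and within $C^nn^{-2n}$ of $D(z),\phi(z),\psi(z)$, with the following property. If $I+\mathsf d\mathsf N$ is nonsingular, the reduced system is equivalent to the scalar equation*

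$$
\widehat y_k\Big(\widehat D+\sum_{i,j}\widehat\psi(t_i)X_{ij}\widehat\phi(t_j)\Big)=1,\qquad X=(I+\mathsf d\mathsf N)^{-1}\mathsf d. \tag{3.5}
$$

*Proof.* By (3.2) and Cauchy's estimate on $|\lambda|=n^2$, the function $u=\sum_{j\le n}z^j\phi_j$ is within $C^nn^{-2n}$ of $\phi(z)$. Put $\widehat\phi=u-N_na_z(u,\cdot)$. The functional $a_z(\phi(z),\cdot)$ vanishes on $W^\circ$, so the correction equals $N_na_z(u-\phi(z),\cdot)$ and has norm at most $C^nn^{-2n}$. Moreover, $\widehat\phi(1)=1$ and $a_z(\widehat\phi,W^\circ)=0$. Define $\widehat\psi$ symmetrically, and let $\widehat D=a_z(\widehat\phi,\widehat\psi)$.

Write $\widehat x=\widehat y_k\widehat\phi+u^\circ$ with $u^\circ\in V^\circ$, and let $f_j=d_j\widehat x(t_j)$. Testing with $W^\circ$ gives $u^\circ=-\sum_jN_n(\cdot,t_j)f_j$, whence $f_i=\widehat y_k\sum_jX_{ij}\widehat\phi(t_j)$. Testing with $\widehat\psi$ gives $\widehat y_k\widehat D+\sum_i\widehat\psi(t_i)f_i=1$. ∎

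## 4. Asymptotics of the kernel

This section shows that $N_n(t,s)$ tends to zero for $t\ge s$ and grows exponentially for almost all $t<s$. Sections 4.1 and 4.2 construct a phase function and integration paths. Section 4.3 treats the orthogonal polynomials that belong to $H_n$. Sections 4.4 and 4.5 derive the two estimates. Here $q$ may be any complex measure of total variation at most $Q$.

**4.1. The phase function.** The complete elliptic integrals of modulus $\sin\theta$ satisfy

$$
\int_0^\theta\frac{\cos2\varphi\,d\varphi}{\sqrt{\sin^2\theta-\sin^2\varphi}}=2\mathbf E-\mathbf K. \tag{4.1}
$$

The right-hand side decreases strictly with $\theta$. It is positive at $\sin^2\theta=0.8$ and negative at $\sin^2\theta=0.85$ [1, Table 17.1]. Let $\theta_0$ be its zero, and take $\mathbf K$ at this modulus. We then have, and define,

$$
\frac\pi3<\theta_0<\frac{3\pi}8,\qquad w_0=e^{i\theta_0},\qquad\rho=\frac{2\pi}{\mathbf K}.
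$$

Numerically, $\theta_0\approx65.35^\circ$ and $\rho\approx2.707$.

We use the *arc* $\Delta=\{e^{i\varphi}:|\varphi|\le\theta_0\}$, the *tails* $\{e^{i\varphi}:\theta_0<|\varphi|\le\pi/2\}$, and the *sector* $\Sigma=\{w\neq0:|\arg w|\le\theta_0\}$. Let

$$
R(w)=(w^4-2w^2\cos2\theta_0+1)^{1/2}
$$

be analytic off $\pm\Delta$, with $R(0)=1$. It is even and positive on the imaginary axis, so $R\sim-w^2$ at infinity. Define

$$
F_1(w)=\int_{w_0}^w\frac{2\,dv}{v^2R(v)},\qquad F(w)=wF_1(w)+\log\frac{i\,(1-w^2\cos2\theta_0+R(w))}{w^2\sin2\theta_0}. \tag{4.2}
$$

The logarithm equals $-\int_{w_0}^w2\,dv/(vR(v))$. Hence $F(w_0)=0$, $F'=F_1$, and $F''=2/(w^2R)$. The ambiguity of $F$ modulo $2\pi i$ is immaterial.

Put $b(\varphi)=2|\sin^2\theta_0-\sin^2\varphi|^{1/2}$. Then $R=-e^{i\varphi}b$ on the outer side of $\Delta$, and $R=-ie^{i\varphi}b$ on the upper tail. On these two curves we get, respectively,

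$$
F_1(e^{i\theta})=\int_\theta^{\theta_0}\frac{2ie^{-2i\varphi}}{b(\varphi)}\,d\varphi,\qquad F_1(e^{i\theta})=-\int_{\theta_0}^\theta\frac{2e^{-2i\varphi}}{b(\varphi)}\,d\varphi. \tag{4.3}
$$

The first formula and (4.1) give $F_1(\bar w_0)=0$. Thus $F_1$ is single-valued off $\pm\Delta$, and $F_1(\bar w)=\overline{F_1(w)}$. Since $F_1'$ is even, $F_1(w)+F_1(-w)$ is constant. The second formula, (4.1), and Legendre's relation show that the constant is

$$
2\Re F_1(i)=2(2\mathbf E'-\mathbf K')=\rho,
$$

where the primes refer to the complementary modulus. So $F_1-\rho/2$ is odd, and $F'(\infty)=\rho/2$.

It follows from (4.2) that $\Phi=e^{F-\rho w/2}$ is even in $w$. As a function of $\zeta=w^{-2}$, it is analytic and zero-free off the image of $\Delta$. Moreover,

$$
\Phi\sim c_\Phi\zeta\ \ (\zeta\to\infty),\quad c_\Phi=\frac{2ie^{-2}}{\sin2\theta_0};\qquad e^{F_++F_-}=1\ \text{ on }\Delta;\qquad e^{F(\bar w)}=-\overline{e^{F(w)}}. \tag{4.4}
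$$

Here $F_\pm$ are the boundary values from $|w|>1$ and from $|w|<1$. Let $G$ be the analytic function on $\Sigma$ that equals $F$ for $|w|>1$ and $-F$ for $|w|<1$.

LEMMA 4.1.

1. *$\Re F<0$ on the tails, and $\Re F>0$ on the boundary rays of $\Sigma$ except at $w_0$ and $\bar w_0$.*
2. *$\Re G'>0$ in the interior of $\Sigma$.*
3. *There is a curve $w_\sigma$, $0\le\sigma<\rho/2$, from $w_0$ to infinity with $F'(w_\sigma)=\sigma$. For $\sigma>0$, it is analytic and interior to $\Sigma\cap\{|w|>1\}$, and $dw_\sigma/d\sigma=1/F''(w_\sigma)$ has positive real and imaginary parts. On the vertical half-line from the real axis through $w_\sigma$, $\Im G'<0$ below $w_\sigma$ and $\Im F'>0$ above it.*

*Proof.* 1. By symmetry we work in the upper half-plane. On the tail, Taylor's formula and (4.3) give

$$
\Re F(e^{i\theta})=-2\int_{\theta_0}^\theta\frac{\cos(2\varphi-\theta)-\cos\varphi}{b(\varphi)}\,d\varphi<0,
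$$

because $0<2\varphi-\theta<\varphi$.

On the ray we have $R(rw_0)^2=(1-r^2)(1-r^2w_0^4)$. The function $\alpha(r)=\frac12\arg(1-r^2w_0^4)$ increases on $(0,1)$ from $0$ to $\theta_0-\pi/4$, and

$$
\arg\big(w_0^2F''(rw_0)\big)=\begin{cases}-\alpha(r),&r<1,\\ \pi-2\theta_0+\alpha(1/r),&r>1.\end{cases}\tag{4.5}
$$

Both values lie in $(-\pi/2,\pi/2)$. So $F(rw_0)=\int_1^r(r-v)w_0^2F''(vw_0)\,dv$ has positive real part.

2. For $r<1$, $G'(rw_0)=\int_r^1w_0F''(vw_0)\,dv$, and by (4.5) the integrand has argument in $(-\pi/2,0)$. Hence $\Re G'>0>\Im G'$ on this inner part of the ray.

For $r>1$, $G'(rw_0)=\int_1^rw_0F''(vw_0)\,dv$. The argument of the integrand lies in $(-\pi/8,\pi/12)$ and decreases strictly, so $\Re G'>0$. The imaginary part of the integrand changes sign at most once, from positive to negative, and $G'$ is real at $r=1$ and at $r=\infty$. Hence $\Im G'>0$ on this outer part of the ray.

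Since $G'=2/w-\rho/2+O(w)$ at $0$ and $G'(\infty)=\rho/2$, the minimum principle proves statement 2.

3. Let $|w|>1$ and $0<\theta=\arg w\le\theta_0$. Then $\Im(R^2/w^2)>0$, while

$$
\Im(R^2/w^4)=2|w|^{-2}\sin2\theta\,\big(\cos2\theta_0-|w|^{-2}\cos2\theta\big)<0.
$$

As $-R>0$ on $(1,\infty)$, we get $\theta<\arg(-R)<2\theta$, that is,

$$
\pi-4\theta<\arg F''<\pi-3\theta. \tag{4.6}
$$

We divide the open first quadrant into four regions.

(i) *$|w|\le1$, $\theta<\theta_0$.* Here $\Im G'<0$. On the arc this follows from (4.3), because $\cos2\varphi/b(\varphi)$ changes sign once and has integral zero over $(0,\theta_0)$. Inside, it follows from the maximum principle and step 2.

(ii) *$|w|>1$, $\theta\le\pi/3$.* Here $\Im F'<0$, because $F'(w)=\rho/2-\int_{|w|}^\infty e^{i\theta}F''(re^{i\theta})\,dr$ and, by (4.6), the integrand has argument in $(0,\pi)$.

(iii) *$|w|>1$, $\theta\ge\theta_0$.* Here $\Im F'>0$ by the minimum principle. The boundary values are positive on the ray by step 2, on the tail by (4.3), and on the imaginary axis because $F''<0$ there.

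(iv) *$|w|>1$, $\pi/3\le\theta\le\theta_0$.* Here $-\pi/2<\arg F''<0$ by (4.6), so $\Im F'$ increases strictly in the vertical direction.

The remaining points of the quadrant have $\Re w\le\cos\theta_0$. Thus each vertical half-line $\Re w=\xi>\cos\theta_0$ contains exactly one point $w(\xi)$ at which the sign changes, and this point lies in region (iv). It is analytic in $\xi$ by the implicit function theorem. The real function $\sigma(\xi)=F'(w(\xi))$ satisfies $w'=\sigma'/F''$, and taking real parts gives $\sigma'>0$. Its limits at $\cos\theta_0$ and at infinity are $0$ and $\rho/2$. ∎

We can now define the function that governs all our rates. For $0<t<1$, put

$$
Z(t)=-\rho\int_{1/2}^tw_{\rho|s-1/2|}\,ds,\qquad h=\Re Z,\qquad\vartheta=\Im Z-\frac\pi2,\qquad\delta(t,s)=h(t)-h(s). \tag{4.7}
$$

With $\sigma=\rho|t-\frac12|$, differentiation shows that $Z(t)=\operatorname{sgn}(t-\frac12)\,(F(w_\sigma)-\sigma w_\sigma)$. By Lemma 4.1 and (4.2),

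$$
Z(1-t)=-Z(t),\qquad h'\le-\rho\cos\theta_0,\qquad\vartheta'\le-\rho\sin\theta_0,\qquad h(0+)=\log\tan\theta_0. \tag{4.8}
$$

**4.2. Integration paths.** Let $U=|\Re F|$ in $\Sigma$ and $U=\Re F$ in the rest of $\{\Re w\ge0\}\setminus\{0\}$. By (4.4) and Lemma 4.1, $U-\rho\Re w/2$ is a locally Lipschitz function of $\zeta\neq0$.

LEMMA 4.2. *Let $\sigma=\rho|t-\frac12|$. There is a path $\mathcal C_t$, symmetric about the real axis and made of finitely many arcs that are monotone in both coordinates, with the following properties.*

1. *For $t\ge\frac12$, it joins two points of the imaginary axis within $\{\Re w\ge0\}\setminus\{0\}$, and $U-\sigma\Re w\le h(t)$ on it.*
2. *For $t<\frac12$, it joins $w_0$ to $\bar w_0$ within $\Sigma\cap\{|w|\ge1\}$, and $\sigma\Re w-\Re F\le h(t)$ on it. Moreover, $h(t)>\sigma\cos\theta_0$.*

*For $t\ne\frac12$, equality holds only at $w_\sigma$ and $\bar w_\sigma$, and these maxima are nondegenerate.*

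*Proof.* We describe the upper half of the path.

1. By Lemma 4.1, $\Re G$ increases to $+\infty$ along each horizontal half-line in $\Sigma$. It starts from a negative value exactly when $|\Im w|<\sin\theta_0$. So its zeros form one curve $\mathcal Z$ from $w_0$ to the positive real axis. This curve lies below every $w_\sigma$ with $\sigma>0$, and the proof of Lemma 4.1 gives $\Im G'<0$ on it. Hence $\Re w$ increases as $\mathcal Z$ descends. For $t=\frac12$, take $\mathcal Z$ together with the tail.

Let $t>\frac12$. We have $\Re F(w_\sigma)>0$, since its derivative in $\sigma$ is $\sigma\,\Re(dw_\sigma/d\sigma)$. From $w_\sigma$, go vertically up to a large height and then horizontally to the imaginary axis. On this part $U=\Re F$, and $U-\sigma\Re w$ decreases strictly by Lemma 4.1 and because $F'(\infty)>\sigma$.

From $w_\sigma$, also go vertically down until the real axis or $\mathcal Z$ is met. On this part $U=\Re G$ decreases strictly. If $\mathcal Z$ is met, follow it down to the real axis; there $U=0$ and $\Re w\ge\Re w_\sigma$. The maximum is nondegenerate since $\Re F''(w_\sigma)>0$.

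2. Follow the curve $w_\tau$ far to the right, and then go vertically down. Along the curve,

$$
\frac{d}{d\tau}\big(\sigma\Re w_\tau-\Re F(w_\tau)\big)=(\sigma-\tau)\,\Re\frac{dw_\tau}{d\tau}.
$$

So the function starts at $\sigma\cos\theta_0$ and has the single, nondegenerate maximum $h(t)$ at $\tau=\sigma$. On the vertical segment it equals $(\sigma-\rho/2)\Re w+O(1)$, which is less than $h(t)$ if the segment is far enough to the right. ∎

**4.3. The orthogonal polynomials.** Until further notice, estimates are uniform in $q$ and in $|z|\le n$. We use the variables

$$
m=\rho n,\qquad\kappa=mw,\qquad\zeta=w^{-2},\qquad\lambda=m^2/\zeta .
$$

The counterclockwise circle $|\zeta|=1$ corresponds to the arc and the tails, and its left ($+$) side is $|w|>1$. Let

$$
\Omega(\zeta)=2m(\lambda-z)D(\lambda)/\lambda^2,\qquad\beta=\Omega e^{-mw}.
$$

By (3.2), $\beta$ is bounded on the tails, and $\beta=w^{-1}(1+O(1/n))$ on compact subsets of $\Re w>0$. By (3.4),

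$$
\frac1{2\pi i}\oint\zeta^{a+b-2}\,\Omega\,d\zeta=-\frac2m\,m^{2a+2b}(H_n)_{ab},\qquad\frac1{2\pi i}\oint\zeta^{a-1}\phi(\lambda;t)\,d\zeta=m^{2a}\phi_a(t). \tag{4.9}
$$

Following [9], we seek a $2\times2$ matrix $Y$, analytic off the circle, such that

$$
Y_+=Y_-\begin{pmatrix}1&\Omega\\0&1\end{pmatrix},\qquad Y=(I+O(1/\zeta))\,\zeta^{n\sigma_3}\quad(\zeta\to\infty).
$$

If $Y$ exists, then $\det Y=1$, the entry $Y_{11}$ is a monic polynomial of degree $n$, and $Y_{21}$ is a polynomial of lower degree. With respect to $\Omega\,d\zeta/(2\pi i)$, they are orthogonal to all polynomials of degree less than $n$ and $n-1$, respectively. The second column is the Cauchy transform of $\Omega$ times the first. In particular,

$$
Y_{12}=-\eta_n\zeta^{-n-1}+O(\zeta^{-n-2}),\qquad\eta_n=\frac1{2\pi i}\oint Y_{11}^2\,\Omega\,d\zeta .
$$

These facts show that

$$
K_n(\zeta,\tilde\zeta)=\frac{Y_{21}(\zeta)Y_{11}(\tilde\zeta)-Y_{11}(\zeta)Y_{21}(\tilde\zeta)}{\zeta-\tilde\zeta}
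$$

reproduces polynomials of degree less than $n$. By (4.9), $H_n$ is then nonsingular and

$$
N_n(t,s)=-\frac2m\,\frac1{(2\pi i)^2}\oint\!\!\oint K_n(\zeta,\tilde\zeta)\,\phi(\lambda;t)\,\psi(\tilde\lambda;s)\,d\zeta\,d\tilde\zeta. \tag{4.10}
$$

Fix a large $L$, and call $\Sigma\cap\{1/L\le|w|\le L\}$ the *lens*. Put $T=c_\Phi^{n\sigma_3}Y\Phi^{-n\sigma_3}$. Let $S=T$ outside the lens, and let

$$
S=T\begin{pmatrix}1&0\\ \mp\beta^{-1}e^{-2nF}&1\end{pmatrix}
$$

in the part of the lens on the $\pm$ side of $\Delta$.

LEMMA 4.3. *Fix small discs about $w_0$ and $\bar w_0$. For large $n$, the matrix $Y$ exists, $S=O(n^{1/6})$ everywhere, and $S=M+O(1/n)$ outside the discs. The matrix $M$ is analytic off $\Delta$ and independent of $n$, $q$, and $z$. Its entries $M_{11}$ and $M_{12}$ have no zeros at finite $\zeta$. Moreover, $c_\Phi^{2n}\eta_n=\eta_*+O(1/n)$ with a constant $\eta_*\ne0$.*

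*Proof.* By (4.4), the problem for $Y$ is equivalent to the problem for $S$ with $S=I$ at $\zeta=\infty$ and the jumps

$$
\begin{pmatrix}0&\beta\\-\beta^{-1}&0\end{pmatrix},\qquad\begin{pmatrix}1&\beta e^{2nF}\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\beta^{-1}e^{-2nF}&1\end{pmatrix}
$$

on the arc, the tails, and the boundary of the lens, respectively. Outside the discs, the last two are exponentially close to $I$. This follows from Lemma 4.1 and from $\Re F\to+\infty$ as $w\to0$ or $w\to\infty$ in $\Sigma$.

Let $\chi$ be the Szegő function of $\beta$ on the arc. It is analytic and zero-free off the arc, and $\chi_+\chi_-=\beta$. Let $\mu=((\zeta-w_0^2)/(\zeta-\bar w_0^2))^{1/4}$, with $\mu(\infty)=1$. The first jump is solved by

$$
M_\beta=\chi(\infty)^{\sigma_3}\,\frac12\begin{pmatrix}\mu+\mu^{-1}&-i(\mu-\mu^{-1})\\ i(\mu-\mu^{-1})&\mu+\mu^{-1}\end{pmatrix}\chi^{-\sigma_3}.
$$

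Let $M$ be this matrix for the weight $w^{-1}$. Then $M_\beta=M+O(1/n)$ outside the discs. The entries of $M$ vanish only where $\mu^4=1$, which requires $\zeta=\infty$, and $\zeta M_{12}$ has a nonzero limit there.

Near $w_0$, $F$ is $(w-w_0)^{3/2}$ times an analytic function without zeros, so $(-\frac32F)^{2/3}$ is conformal. By (4.3), it maps the tail, the two lens boundaries, and the arc to curves that leave the origin at the angles

$$
\nu,\qquad\nu\pm\frac\pi2,\qquad\nu+\pi,\qquad\text{where }\ \nu=\frac23\Big(\frac\pi2-\theta_0\Big)\in\Big(\frac\pi{12},\frac\pi9\Big).
$$

The tail thus lies in $|\arg|<\pi/3$, and one lens boundary lies in each of the sectors $\pi/3<\pm\arg<\pi$, with the arc between them. The Airy expansions used in the local parametrix of [6, Chapter 7] and [7] are valid in this configuration. That parametrix has the exact jumps of $S$ in the disc, is $O(n^{1/6})$ there, and equals $(I+O(1/n))M_\beta$ on the boundary of the disc. These estimates are uniform, because $\beta^{\pm1}$ are uniformly bounded analytic functions near the arc. The point $\bar w_0$ is symmetric.

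The quotient of $S$ by these approximations must therefore solve a problem on a fixed contour with jumps $I+O(1/n)$. By the small-norm theorem [6, Chapter 7], this problem has a solution, and the solution is $I+O(1/(n(1+|\zeta|)))$. This proves the claims on $Y$ and $S$. The last claim follows from $c_\Phi^{2n}\eta_n=-\lim_{\zeta\to\infty}\zeta S_{12}$. ∎

Let $S_1,S_2$ be the columns of $S$, and put

$$
p=(c_\Phi^nY_{11},\,c_\Phi^{-n}Y_{21})^T,\qquad p^\sharp=\Omega^{-1}(c_\Phi^nY_{12},\,c_\Phi^{-n}Y_{22})^T.
$$

Undoing the transformations gives

$$
p=e^{-mw/2}\big(S_1e^{nF}\pm\beta^{-1}S_2e^{-nF}\big),\qquad p^\sharp=e^{-mw/2}\beta^{-1}S_2e^{-nF}, \tag{4.11}
$$

where the second term of $p$ is absent outside the lens. On the arc, $p=p^\sharp_+-p^\sharp_-$.

Let $\sigma=\rho|t-\frac12|$. From (3.2) and (4.11) we obtain, on $\mathcal C_t$,

$$
|p\,\phi|\le Cn^{1/6}e^{n(U-\sigma\Re w)}\quad(t\ge\tfrac12),\qquad|p^\sharp\phi|\le Cn^{1/6}e^{n(\sigma\Re w-\Re F)}\quad(t<\tfrac12). \tag{4.12}
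$$

Both bounds are at most $Cn^{1/6}e^{nh(t)}$ by Lemma 4.2. Let $\mathcal I$ be the part of the lens boundary in $|w|\le1$. We have $\Re w\le\cos\theta_0$ on $\mathcal I$ and on the tails. For $t<\frac12$, Lemma 4.1 therefore gives

$$
|p^\sharp\phi|\ \text{ on }\mathcal I\quad\text{and}\quad|p\,\phi|\ \text{ on the tails}\quad\text{are at most }\ Cn^{1/6}e^{n\sigma\cos\theta_0}, \tag{4.13}
$$

which is exponentially smaller than $e^{nh(t)}$. By reflection, all these bounds hold for $\psi(\cdot\,;s)$ with $t=1-s$.

**4.4. The kernel on and below the diagonal.**

LEMMA 4.4. *For large $n$, the matrix $H_n$ is nonsingular and $\|N_n\|\le C^n$. For fixed $0<s\le t<1$, we have $N_n(t,s)=O(n^{-2/3}\log n)$.*

*Proof.* By (4.11), on compact subsets of $\zeta,\tilde\zeta\ne0$,

$$
|K_n(\zeta,\tilde\zeta)|\le\frac{Cn^{1/3}}{|\zeta-\tilde\zeta|+1/n}\;e^{n(U(w)-\rho\Re w/2)}\,e^{n(U(\tilde w)-\rho\Re\tilde w/2)}. \tag{4.14}
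$$

For $|\zeta-\tilde\zeta|<1/n$, this uses the maximum principle for the polynomial $K_n$ and the Lipschitz continuity of the exponent. The bound on $\|N_n\|$ follows from (4.10), (4.14), and (3.2). For the pointwise bound, note that $\delta(t,s)\le0$, and distinguish three cases.

(i) *$s\le\frac12\le t$.* Move the circles in (4.10) to $\mathcal C_t$ and $\mathcal C_{1-s}$. These paths consist of monotone arcs, so the double integral of $(|\zeta-\tilde\zeta|+1/n)^{-1}$ is $O(\log n)$. Lemma 4.2 gives $|N_n|\le Cn^{-2/3}e^{n\delta(t,s)}\log n$.

(ii) *$s\le t<\frac12$.* Move the $\tilde\zeta$-circle to $\mathcal C_{1-s}$. For $w$ in the lens, define

$$
K^\sharp(\zeta,\tilde\zeta)=\frac{Y_{22}(\zeta)Y_{11}(\tilde\zeta)-Y_{12}(\zeta)Y_{21}(\tilde\zeta)-e^{mt(w-\tilde w)}}{\Omega(\zeta)\,(\zeta-\tilde\zeta)}.
$$

This function has no pole at $\zeta=\tilde\zeta$ because $\det Y=1$, and $K_n=K^\sharp_+-K^\sharp_-$ on the arc. Move the integral of $K_+^\sharp$ to $\mathcal C_t$ and that of $K^\sharp_-$ to $\mathcal I$, and keep $K_n$ on the tails.

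The exponential term satisfies

$$
\big|\Omega^{-1}\phi\,\psi\,e^{mt(w-\tilde w)}\big|\le Ce^{m(s-t)\Re\tilde w}\le C.
$$

Together with (4.12) and (4.13), this bounds the whole integrand by $Cn^{1/3}/|\zeta-\tilde\zeta|$. Take the vertical segment of $\mathcal C_t$ far enough to the right. By the construction in Lemma 4.2, $\mathcal C_{1-s}$ then meets the $\zeta$-paths only at its own two saddle points, where it crosses $\mathcal C_t$ transversally. So the singularity is integrable, and $N_n=O(n^{-2/3})$.

(iii) *$\frac12<s\le t$.* The matrix $H_n$ is symmetric, so $N_n(t,s)$ is the kernel of the reflected rod at $(1-s,1-t)$. Case (ii) applies. ∎

**4.5. The kernel off the diagonal.** We first compute the effect of one refinement step.

LEMMA 4.5. *There are a constant $c_*\ne0$ and a smooth zero-free function $A$ on $(0,1)\setminus\{\frac12\}$, both independent of $q$ and $z$, such that, with $B(s)=\overline{A(1-s)}$,*

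$$
(N_{n+1}-N_n)(t,s)=c_*n^{-2}e^{n\delta(t,s)}\Big(\Re\big\{A(t)e^{in\vartheta(t)}\big\}\,\Re\big\{B(s)e^{in\vartheta(s)}\big\}+r_n\Big). \tag{4.15}
$$

*Locally uniformly in $t,s\neq\frac12$, we have $r_n=O(1/n)$ and, almost everywhere, $\partial_tr_n=O(1)$. For bounded $z$, we also have $\partial_zr_n=O(n^{-2})$.*

*Proof.* When the degree is raised by one, the reproducing kernel for $\Omega$ increases by $Y_{11}(\zeta)Y_{11}(\tilde\zeta)/\eta_n$. Hence

$$
(N_{n+1}-N_n)(t,s)=-\frac2m\,\frac{J_n(t)\,\tilde J_n(1-s)}{c_\Phi^{2n}\eta_n},\qquad J_n(t)=\frac1{2\pi i}\oint p_1\,\phi(\lambda;t)\,d\zeta, \tag{4.16}
$$

where $\tilde J_n$ is $J_n$ for the reflected rod.

For $t>\frac12$, move the circle to $\mathcal C_t$. For $t<\frac12$, use $p=p_+^\sharp-p_-^\sharp$ on the arc and move the two terms to $\mathcal C_t$ and $\mathcal I$. By (4.12), (4.13), and Lemma 4.2, only neighborhoods of $w_\sigma$ and $\bar w_\sigma$ contribute, up to terms exponentially smaller than $e^{nh(t)}$. We choose the lens to contain these points and the discs to exclude them. Near them, the integrand is

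$$
\tfrac12M_{11}\,e^{n(F-\sigma w)}\big(1+O(1/n)\big)\quad(t>\tfrac12),\qquad\tfrac12wM_{12}\,e^{-n(F-\sigma w)}\big(1+O(1/n)\big)\quad(t<\tfrac12).
$$

In the first case, the second term of (4.11) is negligible because $\Re F(w_\sigma)>0$. Both points are simple saddles, and the amplitudes do not vanish. Laplace's method and the symmetry in (4.4) give

$$
i^{-n}J_n(t)=n^{-1/2}e^{nh(t)}\big(A_+e^{in\vartheta(t)}+A_-e^{-in\vartheta(t)}+\varepsilon_n(t)\big),\qquad\varepsilon_n=O(1/n). \tag{4.17}
$$

The functions $A_\pm(t)$ are smooth, zero-free, and independent of $q$ and $z$. For $q=0$ and $z=0$, the left-hand side is real, since $c_\Phi$ is purely imaginary. This forces $A_-=\overline{A_+}$ wherever $\sin\vartheta\ne0$, hence everywhere by continuity. Put $A=2A_+$.

The same calculation applies to $\partial_tJ_n$. By (3.2), it multiplies the two saddle contributions by $-n\rho w_\sigma=nZ'(t)$ and by $n\overline{Z'(t)}$, again with relative errors $O(1/n)$. Comparison with the derivative of (4.17) shows that $\partial_t\varepsilon_n=O(1)$.

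Now insert (4.17) into (4.16), using Lemma 4.3 and the identities $h(1-s)=-h(s)$ and $\vartheta(1-s)=-\pi-\vartheta(s)$. This gives (4.15) with $c_*=-2/(\rho\eta_*)$, together with the first two bounds. Finally, $r_n$ is analytic in $z$ and is $O(1/n)$ on $|z|\le n$. Cauchy's estimate gives the third bound. ∎

LEMMA 4.6. *Let $z$ range over a bounded set.*

1. *For fixed $t\ne s$ in $(0,1)\setminus\{\frac12\}$, we have $N_n(t,s)=O(n^{-2}e^{n\delta(t,s)})$, uniformly in $q$ and $z$.*
2. *For each $q$ and almost every pair $t<s$, all large $n$ satisfy*
$$
|N_n(t,s)|\ge n^{-7/2}e^{n\delta(t,s)}\quad\text{for all }z. \tag{4.18}
$$
3. *For almost every pair $t<s$, there is a set of integers $n$ of density one for which (4.18) holds for all $q$ simultaneously.*

*Proof.* 1. Write $\delta=\delta(t,s)$. For $t>s$ we have $\delta<0$, and $N_n\to0$ by Lemma 4.4, so we sum (4.15) from $n$ to infinity. For $t<s$ we have $\delta>0$, and we sum from a fixed large index to $n-1$.

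2. For $t<s$, this summation gives more precisely

$$
N_n=c_*n^{-2}e^{n\delta}(\tau_n+\tilde r_n),\qquad\tau_n=\Re\big\{A_ne^{in\vartheta(t)}\big\},
$$

where the geometric series yield

$$
A_n=\frac{A(t)}2\left(\frac{B(s)\,e^{in\vartheta(s)}}{e^{\delta+i\vartheta(t)+i\vartheta(s)}-1}+\frac{\overline{B(s)}\,e^{-in\vartheta(s)}}{e^{\delta+i\vartheta(t)-i\vartheta(s)}-1}\right).
$$

The $j$th step enters the sum with the weight $(n/j)^2e^{-(n-j)\delta}$. Replacing $(n/j)^2$ by 1 in the main terms costs $O(1/n)$, with $t$-derivative $O(1)$ and no dependence on $z$. Hence $\tilde r_n$ satisfies the same three bounds as $r_n$.

The squared moduli of the two denominators differ by $4e^\delta\sin\vartheta(t)\sin\vartheta(s)$. Consider a compact rectangle in $\{t<s\}$ on which $t,s\ne\frac12$ and this product does not vanish. Since $\vartheta$ is strictly monotone, countably many such rectangles cover almost all pairs. On the rectangle, $|A_n|$, $|A_n|^{-1}$, and $|\partial_tA_n|$ are bounded uniformly in $n$.

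Fix $s$ and write $\tau_n=|A_n|\cos\Theta_n$. By (4.8), $n/C\le|\partial_t\Theta_n|\le Cn$ for large $n$. So the set where $|\cos\Theta_n|\le\frac12$ consists of $O(n)$ intervals. Let $u(t)=\tau_n+\Re\,\tilde r_n|_{z=0}$. On each of these intervals, the Lipschitz function $u$ is monotone with $|u'|\ge n/C$. Outside them, $|u|\ge1/C$. Therefore

$$
\operatorname{meas}\{t:|u(t)|\le\epsilon\}\le C\epsilon\qquad(\epsilon>0). \tag{4.19}
$$

Take $\epsilon=2n^{-3/2}/|c_*|$, integrate over $s$, and apply the Borel–Cantelli lemma. Since $\tilde r_n$ varies by only $O(n^{-2})$ with $z$, (4.18) follows.

3. Estimate (4.19) also holds for $\tau_n$, which is independent of $q$ and $z$. So $\sum_nn^{-1}\mathbf 1\{|\tau_n|\le n^{-1/2}\}$ is integrable over the rectangle, and hence finite almost everywhere. By Kronecker's lemma, $|\tau_n|>n^{-1/2}$ on a set of $n$ of density one. As $\tilde r_n=O(1/n)$ uniformly in $q$ and $z$, all large $n$ in this set satisfy (4.18). ∎

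## 5. The effect of refinement on the surrogate model and on ETR

**5.1. The limit of the surrogate model.** Recall that the function $\delta$ in (4.7) is independent of the rod, the band, and the shift. By (4.8),

$$
\delta(t,s)\ge\rho\cos\theta_0\,(s-t)>1.128\,(s-t)\qquad(t<s).
$$

THEOREM 5.1. *Consider the problem of section 2 with the interpolation point $\gamma^{(0)}=0$.*

1. *For large $k$, $\ |\widehat g_k(0)-g(0)|+\|\nabla\widehat g_k(0)-\nabla g(0)\|\le C^kk^{-2k}$.*
2. *$\widehat g_k\to g$ uniformly on the designs in $\Gamma$ that use at most one damper.*
3. *For almost all positions $(t_1,\dots,t_l)$, the following holds for every $\gamma\in\Gamma$ that uses at least two dampers. Let $t_a<t_b$ be the outermost positions in use, and let $\delta=\delta(t_a,t_b)$. Then, for all large $k$ and with $C$ depending on $\gamma$,*
$$
C^{-1}k^4e^{-2k\delta}\le\widehat g_k(\gamma)\le Ck^7e^{-2k\delta}.
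$$
*In particular, $\widehat g_k(\gamma)^{1/k}\to e^{-2\delta}<1$, although $g(\gamma)>0$.*

*Proof.* By Lemma 4.4, Lemma 3.1 applies for large $n$. All estimates below are uniform on the band.

1. At $\mathsf d=0$, (3.5) gives $1/\widehat y_k=\widehat D$ and $\partial(1/\widehat y_k)/\partial d_j=\widehat\psi(t_j)\widehat\phi(t_j)$. If only damper $j$ is in use, the true state equals $y\,\phi(z)$ on $[t_j,1]$. Testing (2.1) with $\psi(z)$ then gives

$$
1/y=D(z)+d_j\,\psi(z;t_j)\,\phi(z;t_j). \tag{5.1}
$$

The claim follows from Lemma 3.1 and (3.3).

2. With one damper, $X_{jj}=d_j/(1+d_jN_n(t_j,t_j))$, which tends to $d_j$ uniformly by Lemma 4.4. Compare (3.5) with (5.1), whose right-hand side is bounded away from zero by (2.2).

3. Discard the null set of positions at which some $t_j$ equals $\frac12$ or some pair violates statement 2 of Lemma 4.6. Delete the dampers that are not in use. The remaining $d_j$ are bounded away from zero, because $\omega_L>0$.

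Let $\mathsf E=\operatorname{diag}(e^{nh(t_j)})$, and split $\mathsf E^{-1}\mathsf N\mathsf E=\mathsf N_0+\mathsf N_1$ into its diagonal and off-diagonal parts. By Lemmas 4.4 and 4.6, $\mathsf N_0=o(1)$ and $\mathsf N_1=O(n^{-2})$. Since $\mathsf E$ commutes with $\mathsf d$, the matrix $I+\mathsf d\mathsf N$ is nonsingular. With the diagonal matrix $\tilde{\mathsf d}=(I+\mathsf d\mathsf N_0)^{-1}\mathsf d=\mathsf d+o(1)$, a Neumann series gives

$$
\mathsf E^{-1}X\mathsf E=\tilde{\mathsf d}-\tilde{\mathsf d}\,\mathsf N_1\tilde{\mathsf d}+O(n^{-4}).
$$

By (4.18), $|(\mathsf N_1)_{ab}|\ge n^{-7/2}$. Hence $X_{ab}=-d_ad_bN_n(t_a,t_b)(1+o(1))$. Every other entry is $O(e^{n\delta(t_i,t_j)})$, and $\delta(t_i,t_j)<\delta$ because $h$ decreases strictly. By (3.3) and (3.5), the reduced system is uniquely solvable and

$$
1/\widehat y_k=-d_ad_b\,\psi(z;t_a)\,\phi(z;t_b)\,N_n(t_a,t_b)\,(1+o(1)).
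$$

The two bounds now follow from Lemma 4.6. ∎

For dampers at $\frac14$ and $\frac34$, the asymptotic decay factor $e^{2\delta}$ exceeds 3 per Krylov step. As the dampers approach the ends of the rod, it tends to $\tan^4\theta_0\approx22.6$.

**5.2. The trust region.** Statement 1 of Theorem 5.1 provides the refinement at the interpolation point that the theory of [15] asks for. We now show that the same refinement destroys the trust region, even if the exact error is used as the error bound.

THEOREM 5.2. *Let $l=2$ and $\delta=\delta(t_1,t_2)$, and fix $\epsilon_L>0$. For almost all $(t_1,t_2)$, there is a constant $C$ such that, for any valid error bound,*

$$
\|\gamma_1-\gamma_1^{(0)}\|\;\|\gamma_2-\gamma_2^{(0)}\|\le Ck^{7/2}e^{-k\delta}\qquad\text{for all }\gamma\in\mathcal T_k \tag{5.2}
$$

*in each of the following cases:*

1. *$\gamma^{(0)}=0$ and $k$ is large.*
2. *$\gamma^{(0)}$ is any dashpot-free point of $\Gamma$, and $k$ belongs to a set $\mathcal K$ of density one that does not depend on $\gamma^{(0)}$.*

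*Proof.* Lemma 4.6 provides (4.18) in both cases. By Lemmas 4.4 and 4.6, the numbers $\mathsf N_{11}$, $\mathsf N_{22}$, $\mathsf N_{21}$, and $\mathsf N_{12}\mathsf N_{21}$ tend to zero. So, uniformly in $\gamma$, $\gamma^{(0)}$, and $\omega$, we have $\det(I+\mathsf d\mathsf N)\to1$, and all entries of $X$ are bounded except

$$
X_{12}=-\frac{d_1d_2\,\mathsf N_{12}}{\det(I+\mathsf d\mathsf N)}.
$$

If $\gamma\in\mathcal T_k$, then $\widehat g_k(\gamma)\ge\min_\Gamma g/(1+\epsilon_L)$. Hence $|1/\widehat y_k|\le C$ at some frequency of the band. At that frequency, (3.5) and (3.3) give $|d_1d_2\mathsf N_{12}|\le C$, where (3.3) holds uniformly by compactness. Finally, $|d_j|\ge\|\gamma_j-\gamma_j^{(0)}\|/C$, and (4.18) yields (5.2). ∎

COROLLARY 5.3. *For the positions of Theorem 5.2, apply ETR to the one-parameter problem $k_1=k_2\in[0,\gamma_{\max}]$, $c_1=c_2=0$. Use any valid error bound and two-sided models of a fixed order $k\in\mathcal K$ with the shift $\omega_0$. Then changing the stiffness by $r>0$ requires at least*

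$$
C^{-1}\,r\,k^{-7/4}e^{k\delta/2}
$$

*reduced models.*

*Proof.* All iterates are dashpot-free, and each lies in the trust region of its predecessor. By (5.2), one step changes the stiffness by at most $Ck^{7/4}e^{-k\delta/2}$. ∎

## 6. Using the same Krylov vectors in a Galerkin projection

The failure comes from the oblique projection and not from a lack of information in the Krylov spaces. A standard argument makes this precise. Let $\mathcal U_k=V_k+\overline{W_k}$, and let $\widehat g_k^{\,\rm G}$ be the objective obtained from (2.1) with $\widehat x\in\mathcal U_k$ and $v\in\overline{\mathcal U_k}$. This model has order at most $2k$ and needs no additional large solve.

PROPOSITION 6.1. *Let $\gamma^{(0)}=0$. For all damper positions, $\widehat g_k^{\,\rm G}$ satisfies statement 1 of Theorem 5.1 and converges to $g$ uniformly on $\Gamma$. With the exact error as the bound, its trust region is therefore all of $\Gamma$ for large $k$.*

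*Proof.* By (2.2) and Céa's lemma, the right and left reduced states are quasi-optimal in $\mathcal U_k$ and $\overline{\mathcal U_k}$. At $\gamma=0$, their errors are at most $C^kk^{-2k}$ by the Taylor estimate in the proof of Lemma 3.1. The output is a point value of the right state, and its parameter derivatives are bounded multiples of products of point values of the two states. This proves the first claim.

The closure of $\bigcup_kV_k$ contains $\phi(\lambda)$ for every $\lambda$. It therefore contains all eigenfunctions of $a^{\rm el}$, which are complete in $\mathcal H$. The spaces are nested, and the states $x(\omega,\gamma)$ form a compact set. So the best approximation errors tend to zero uniformly, and Céa's lemma proves the second claim. The third follows from $\min_\Gamma g>0$. ∎

## 7. Conclusions and further discussions

We determined the limit of a single-point two-sided Krylov surrogate for a rod that is loaded and observed at opposite ends. When the model is generated at the rod without dampers, the limit is correct for one damper. For two or more dampers in almost all positions, it is zero. Accuracy at the interpolation point, even at a superexponential rate, thus does not guarantee a trust region of useful size, and raising the order can make ETR exponentially more expensive.

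The results have the following limits.

1. They concern the continuous rod in exact arithmetic. They describe finite element models whose mesh is fine relative to $k$, since a discrete model is reproduced exactly once the Krylov spaces fill its state space. We have not estimated the order at which the asymptotic behavior sets in.

2. The interpolation point is dashpot-free, although the designs at which the model is evaluated need not be.

3. They do not contradict the convergence theorem of [15], nor its experiments on a plate and a footbridge. Corollary 5.3 does not apply to the penalty method of [15], which may leave the trust region.

Whether beams and plates with separated load and sensor show the same collapse remains open.
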